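# A cheapest-edge dominance relation and a stronger formulation for the Undirected Rural Postman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Undirected Rural Postman Problem is studied on the usual reduced graph, where every vertex lies in one of $p\ge2$ components of required edges. Ghiani and Laporte confined the edges deadheaded twice to a minimum spanning tree. We show that a connectivity constraint need count the doubling of only one edge, the cheapest of its cut. The resulting binary formulation has as many variables as theirs. Its linear programming bound on the deadheading cost is never below theirs and exceeds it by a factor of up to $2-2/p$, and this factor is sharp. The dimension of the new polytope and its facet-defining constraints are determined for every instance.

**Key words.** Rural Postman Problem – dominance relations – $T$-joins – linear relaxation – facets

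## 1. Introduction

This article strengthens the dominance relations, the binary formulation and the polyhedral results known for the *Undirected Rural Postman Problem* (RPP). An instance consists of a connected graph $G=(V,E)$, costs $c_e\ge0$ and a set $R\subseteq E$ of *required* edges. A solution is a vector $x\in\mathbb Z_+^E$ of *deadheadings* whose addition to $R$ gives a connected graph with even degrees. The deadheading cost $cx$ is to be minimized. We assume throughout that every vertex is incident with a required edge, as is the case after the transformation of Christofides *et al.* (1981), and that $(V,R)$ has $p\ge2$ components.

Ghiani and Laporte (2000) proved that some optimal solution deadheads twice only edges of a fixed minimum spanning tree on the components. They derived a formulation with $|E|+p-1$ binary variables and stated conditions for its constraints to define facets. Reinelt and Theis (2006) found that some of these conditions are not sufficient, and studied the polytope further in 2008. Other work has added valid inequalities (Corberán and Sanchis, 1994; Letchford, 1999) or changed the variables (Garfinkel and Webb, 1999; Fernández *et al.*, 2003). The closest models to ours are those of Corberán *et al.* (2024) and, for the graphical traveling salesman problem, of Carr and Simonetti (2020). Both distinguish single from double traversals, and we use the variables of the latter.

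We introduce a dominance relation that removes all doubling variables but one from each connectivity constraint. This has three consequences.

1. The linear programming bound is at least that of Ghiani and Laporte and at most $2-2/p$ times as large. The factor is sharp for every $p$. It still tends to 2 if partition and $p$-connectivity inequalities are added to their relaxation (Propositions 9 and 10).
2. The dimension and the facet-defining constraints are characterized with no assumption beyond those above (Propositions 3 to 6). The conditions can be tested in polynomial time, whereas the same question is NP-hard for the earlier polytope (Proposition 8).
3. The relaxation is integral whenever each minimal cut between components has at most three edges (Proposition 7). On this class the integrality gap of the earlier relaxation can be arbitrarily close to 2.

The dominance relation rests on the algorithm of Kruskal (1956). Its use for reconnecting an edge set, and its analysis by cost thresholds, are standard; see arXiv:2612.22861 for a recent instance. To our knowledge, the constraints obtained from it here are new.

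Sect. 2 contains the dominance relations and Sect. 3 the formulation. Facets are treated in Sect. 4 and separation in Sect. 5. Sect. 6 compares the lower bounds, and Sect. 7 concludes.

## 2. Dominance relations

We first fix the notation. Parallel edges are allowed. For a vector $y$ and an edge set $A$, let $y(A)=\sum_{e\in A}y_e$, and let $\chi^A$ be the incidence vector of $A$. The *shores* of a cut $\delta(S)$ are the induced graphs $G(S)$ and $G(V\setminus S)$. A *component cut* is a nonempty cut with no required edge. Equivalently, $S$ is a nonempty proper union of components of $(V,R)$.

An edge set is *even* if all its degrees are even. A set $Y\subseteq E$ is a *join* if $Y\triangle R$ is even. Thus joins are the $T$-joins for the set $T$ of vertices with odd degree in $R$. A join meets each component cut in an even number of edges.

Fix a total order $\prec$ on $E$ in which the required edges come first and the others follow by nondecreasing cost. Let $E_e$ be the set of edges preceding $e$. An edge set $A$ *spans* $e$ if the ends of $e$ are connected in $(V,A\cup E_e)$. Define
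$$M(A)=\{e\in E\setminus R:\ A\text{ does not span }e\},\qquad M=M(\emptyset).$$

The set $M(A)$ is the output of Kruskal's algorithm started from $R\cup A$. It is therefore a least cost set whose addition makes $R\cup A$ connected, and it can only shrink as $A$ grows. The set $M$ has $p-1$ edges and is a minimum spanning tree on the components. Any such tree arises from a suitable breaking of ties.

For $t\in M$, let $\mathcal D(t)$ be the family of cuts whose first edge is $t$. These families partition the component cuts. Moreover,
$$t\in M(A)\iff\text{some }D\in\mathcal D(t)\text{ is disjoint from }A.\tag{1}$$
Indeed, such a cut separates the ends of $t$ in $A\cup E_t$. Conversely, if the ends are separated, the component of $(V,A\cup E_t)$ containing one of them defines such a cut.

**Dominance Relation 1.** (Ghiani and Laporte, 2000). Some optimal solution has $x_e\le2$ on $M$ and $x_e\le1$ elsewhere.

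We strengthen this as follows.

**Dominance Relation 2.** Some optimal solution has the form $\chi^Y+2\chi^{M(Y)}$ for a join $Y$. In this solution, every component cut either contains two edges deadheaded once, or has its first edge deadheaded twice.

*Proof.* Let $x$ be optimal. Let $Y$ be the set of edges with $x_e$ odd, and $W$ the set of the other edges with $x_e>0$. Then $Y$ is a join and $R\cup Y\cup W$ is connected, so
$$cx\ge c(Y)+2c(W)\ge c(Y)+2c(M(Y)).$$
The vector $\chi^Y+2\chi^{M(Y)}$ is feasible, hence optimal. The sets $Y$ and $M(Y)$ are disjoint. A component cut meets $Y$ in at least two edges or in none, and in the second case its first edge is in $M(Y)$ by (1). □

## 3. New formulation

Let $P$ be the convex hull of the incidence vectors of joins. It is described by $0\le y\le1$ and the *cocircuit inequalities*
$$y(\delta(S)\setminus F)\ge y(F)-|F|+1\qquad(S\subset V,\ F\subseteq\delta(S),\ |F|+|R\cap\delta(S)|\text{ odd})\tag{2}$$
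(Edmonds and Johnson, 1973; Barahona and Grötschel, 1986). In particular, $y(D)\ge2y_e$ for every edge $e$ of a component cut $D$.

Ghiani and Laporte replace each edge of $M$ by two parallel copies. Their relaxation consists of the bounds, all cocircuit inequalities of the enlarged graph, and the constraints $x(D)\ge2$ for component cuts $D$. Its value $\ell_{GL}$ is the minimum of
$$\sum_{e\in E}c_ey_e+2\sum_{t\in M}c_tz_t\tag{3}$$
subject to $y\in P$, $0\le z_t\le1-y_t$ for $t\in M$, and
$$y(D)+2z(D\cap M)\ge2\qquad(D\text{ a component cut}).\tag{4}$$

To see this, write a point of their relaxation as a convex combination of joins of the enlarged graph. Let $y_e$ be the weight of the joins using exactly one copy of $e$, and $z_t$ the weight of those using both copies of $t$. Conversely, decompose $y$ into joins, and add both copies of $t$ to a total weight $z_t$ of the joins avoiding $t$. In both directions the cost and the cut values are preserved.

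The new formulation is

$\mathrm{RPP}^{(\prec)}$: minimize (3) subject to (2) and
$$y(D)+2z_t\ge2\qquad(t\in M,\ D\in\mathcal D(t)),\tag{5}$$
$$y\in\{0,1\}^E,\qquad z\in\{0,1\}^M.\tag{6}$$

Let $X$ be its feasible set and $Q=\operatorname{conv}(X)$. Let $L$ be its linear relaxation and $\ell$ the minimum of (3) over $L$.

**Proposition 1.** *The set $X$ consists of the binary vectors $(\chi^Y,z)$ such that $Y$ is a join and $z_t=1$ for all $t\in M(Y)$. The optimal value of $\mathrm{RPP}^{(\prec)}$ is that of the RPP.*

*Proof.* The first claim follows from (1), since a join meets each component cut evenly. Each point of $X$ then gives a solution $y+2z$ of the RPP, and Dominance Relation 2 provides an optimal one. □

Points with $y_t=z_t=1$ are never needed, but keeping them simplifies $Q$.

Constraints (5) exclude feasible tours, so no family of inequalities valid for the earlier polytope implies them. For example, take three components $V_1,V_2,V_3$. Let $M$ consist of $t_1\prec t_2$, joining $V_2$ to $V_1$ and to $V_3$ respectively, and let two further edges join $V_1$ to $V_3$. A tour may use these two edges once and $t_2$ twice. It violates (5) for the cut $\{t_1,t_2\}$.

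Other inequalities can be strengthened in the same way.

**Proposition 2.** *Let $b\ge0$. Suppose that $a(Y)+b(W)\ge\beta$ for every join $Y$ and every $W\subseteq E\setminus(R\cup Y)$ such that $R\cup Y\cup W$ is connected. Let $N=\{e:b_e=0\}$. Then*
$$ay+\sum_{t\in M(N)}b_tz_t\ge\beta$$
*is valid for $Q$.*

*Proof.* Given $(\chi^Y,z)\in X$, apply the hypothesis to $W=(N\setminus(R\cup Y))\cup M(N\cup Y)$. Since $M(N\cup Y)\subseteq M(N)\cap M(Y)$, we have $b(W)\le\sum_{t\in M(N)}b_tz_t$. □

With $b=2a$, this applies to any inequality $ax\ge\beta$ with $a\ge0$ that holds for all solutions of the RPP. The K-C, path-bridge and honeycomb inequalities are examples.

## 4. Polyhedral properties

We need some facts about even sets. The map $Y\mapsto Y\triangle R$ is an affine bijection from joins to even sets. It changes neither the non-required edges of $Y$ nor the edges of $M$ that $Y$ spans, so we work with whichever is more convenient.

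An even set of a contraction $G/A$ can be completed to an even set of $G$ by edges of $A$. This is because each component of $(V,A)$ contains an even number of vertices of odd degree. We call this step *parity correction*.

Two edges that are not bridges are *in series* if every even set contains both or neither. Equivalently, they are equal or form a cut. Every even set is a union of series classes.

**Lemma 1.** *In any graph, $a(Z)=\beta$ holds for all even sets $Z$ if and only if $\beta=0$ and $a(\Gamma)=0$ for every series class $\Gamma$.*

*Proof.* Let $\varphi_\Gamma(Z)=-1$ if $\Gamma\subseteq Z$, and $\varphi_\Gamma(Z)=1$ otherwise. These are distinct nontrivial characters of the group of even sets. Together with the constant function they are therefore linearly independent. Finally, $a(Z)=\sum_\Gamma a(\Gamma)(1-\varphi_\Gamma(Z))/2$. □

Hence $\dim P=\sigma$, the number of series classes of $G$. A family of joins is *full* if its affine hull has dimension $\sigma$.

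Let $M^*$ be the set of edges of $M$ that are not bridges of $G$, and let $q=|M^*|$. No join spans an edge of $M\setminus M^*$. For $t\in M^*$, the coordinate $y_t$ is not constant on $P$. Every full family thus has a member that contains $t$, and so spans it.

**Lemma 2.** *Let $\mathcal Y$ be a nonempty family of joins and let $B\subseteq M$. Project the points of $X$ whose join is in $\mathcal Y$ onto $y$ and $(z_t)_{t\in B}$. The image has dimension $\dim\mathcal Y$ plus the number of edges of $B$ spanned by some member of $\mathcal Y$.*

*Proof.* If some member spans $t$, two of the points differ only in $z_t$. Otherwise $z_t=1$ at all of them. □

**Proposition 3.** *The dimension of $Q$ is $\sigma+q$. In particular, $Q$ is full-dimensional if and only if $G$ is 3-edge-connected.*

*Proof.* Apply Lemma 2 to all joins, with $B=M$. □

**Lemma 3.** *Consider a valid inequality whose only $z$-variable with nonzero coefficient is $z_t$, where $t\in M^*$. It defines a facet of $Q$ if and only if the joins occurring in its tight points of $X$ form a full family.*

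*Proof.* Let $\mathcal Y$ be this family, which we may assume nonempty. On the face, $z_t$ is an affine function of $y$. By Lemma 2 with $B=M\setminus\{t\}$, the face has dimension at most $\dim\mathcal Y+q-1$, with equality if $\mathcal Y$ is full. □

**Proposition 4.** *An inequality valid for $P$ defines a facet of $Q$ if and only if it defines a facet of $P$, and this facet is not $\{y\in P:y_t=0\}$ for the first edge $t$ of a component cut with two edges.*

*Proof.* By Lemma 2, the inequality defines a facet of $Q$ exactly when it defines a facet $\Phi$ of $P$ and every $t\in M^*$ is spanned by a join in $\Phi$. If $t$ is not so spanned, then $\Phi$ lies in the proper face $\{y_t=0\}$, and so equals it. It remains to decide when a join avoiding $t$ can span $t$.

If some $D\in\mathcal D(t)$ has two edges, every join avoiding $t$ avoids $D$, so none spans $t$. Otherwise all cuts of $\mathcal D(t)$ have at least three edges. By Menger's theorem, $G/E_t-t$ then has two edge-disjoint paths between the ends of $t$. Parity correction gives an even set that avoids and spans $t$. □

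**Proposition 5.** *Let $t\in M^*$. The inequality $z_t\le1$ defines a facet of $Q$. The inequality $z_t\ge0$ does so if and only if every cut of $\mathcal D(t)$ has at least four edges.*

*Proof.* The first claim is immediate from Lemma 3. For the second, we must decide when the joins spanning $t$ form a full family.

*Necessity.* If $D\in\mathcal D(t)$ has at most three edges, all these joins satisfy $y(D)=2$. The join $R$ does not.

*Sufficiency.* We first reduce to the 3-edge-connected case. Obtain $G^\circ$ by contracting the bridges and all edges of each series class except the last. The graph $G^\circ$ is 3-edge-connected, possibly with loops, and restriction is a bijection from the even sets of $G$ to those of $G^\circ$. The edge $t$ survives, since otherwise $\mathcal D(t)$ would contain a cut with two edges.

If the restriction of $Z$ spans $t$ in $G^\circ$, then $Z$ spans $t$ in $G$. Indeed, a cycle of $G^\circ$ through $t$ within $Z\cup E_t\cup\{t\}$ corresponds to an even set of $G$ within $Z\cup E_t\cup\{t\}$, because each surviving edge is the last of its class. Taking $Z=\emptyset$ shows that the ends $u,v$ of $t$ are not connected in $G^\circ$ by earlier edges. The cuts of $G^\circ$ are cuts of $G$, so we may assume $G=G^\circ$.

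Suppose $a(Z)=\beta$ for all even sets spanning $t$. We show that $a=0$. The graph $G-t$ is 2-edge-connected, and each of its two-edge cuts forms a cut of $G$ together with $t$. Two such pairs are disjoint, for otherwise their symmetric difference would be a two-edge cut of $G$. The series classes of $G-t$ are therefore singletons and pairs $\{e_i,g_i\}$, $i=1,\dots,r$.

Fix a cycle $C$ through $t$. It contains exactly one edge of each pair. For every even set $Z'$ of $G-t$, the set $C\triangle Z'$ contains $t$ and so spans it. Apply Lemma 1 to $G-t$, with the signs of $a$ reversed on $C$. This gives $a=0$ on the singletons and $a_{e_i}=a_{g_i}=:\alpha_i$. Hence
$$\beta=a_t+\sum_k\alpha_k .$$
Two edge-disjoint $u$–$v$ paths of $G-t$ form an even set that spans $t$ and contains every pair. Hence
$$\beta=2\sum_k\alpha_k .$$

Now fix $i$. The cut $\{t,e_i,g_i\}$ is not in $\mathcal D(t)$, so we may assume $e_i\prec t$. The graph $(G-t-g_i)/e_i$ has two edge-disjoint $u$–$v$ paths. Otherwise $G$ would have a cut $\{t,g_i,g\}$ with $g\ne e_i$, and two pairs would share $g_i$. These paths contain every other pair. Parity correction gives an even set spanning $t$. It avoids $t$ and $g_i$, and hence $e_i$. Thus
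$$\beta=2\sum_k\alpha_k-2\alpha_i .$$
It follows that all $\alpha_i$ vanish, and then $\beta=a_t=0$. □

We turn to constraints (5). Suppose that $D$ contains a bridge of $G$. If its first edge is a bridge, (5) reads $y(D)\ge0$ on $Q$ and Proposition 4 applies. Otherwise, deleting the bridges from $D$ gives a cut with the same first edge and the same inequality on $Q$. Only cuts without bridges remain to be considered.

**Proposition 6.** *Let $D=\delta(S)\in\mathcal D(t)$ contain no bridge of $G$. Inequality (5) defines a facet of $Q$ if and only if*

*a) both shores are connected, and*

*b) for every bridge $h$ of a shore with $t\prec h$, the part of that shore which $h$ separates from the end of $t$ is incident with at most one edge of $D$.*

*Proof.* Let $t=uv$ with $u\in S$. We use Lemma 3.

*Necessity.* Suppose $G(S)$ is disconnected, and let $S_1$ be its component containing $u$. Then $\delta(S_1)\in\mathcal D(t)$ is a proper subset of $D$, and all tight points satisfy $y(D\setminus\delta(S_1))=0$. Some join violates this equation, since $D$ contains no bridge.

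Now suppose that a) holds and b) fails. Say $h$ splits $S$ into $S_1\ni u$ and $S_2$, and at least two edges of $D$ meet $S_2$. Call the set of these edges $D_2$. Then $\delta(S_1)\in\mathcal D(t)$, and $\delta(S_2)=D_2\cup\{h\}$ is a component cut. Inequality (5) is the sum of (5) for $\delta(S_1)$ and the valid inequality $y(D_2)-y_h\ge0$. All tight points thus satisfy $y(D_2)=y_h$. A cycle through two edges of $D_2$, closed within $G(S_2)$ and $G(V\setminus S)$, violates this equation.

*Sufficiency.* The tight points correspond to the family $\mathcal Z$ of even sets that either avoid $D$, or meet it in two edges and span $t$. Suppose $a(Z)=\beta$ on $\mathcal Z$. Then $\beta=0$, because $\emptyset\in\mathcal Z$. We show that $a(Z)=0$ for every even set $Z$.

*Step 1 (Edges on cycles of a shore).* Let $\Gamma'$ be a series class of $G(S)$, with edges $g_1,\dots,g_r$ in their order along a cycle. Once $g_r$ is deleted, the other edges of $\Gamma'$ become bridges lying on one path. So $G(S)-\Gamma'$ has $r$ components $B_0,\dots,B_{r-1}$, and $g_i$ joins $B_{i-1}$ to $B_i$, where $B_r=B_0$. Choose the numbering so that $u\in B_0$.

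The set $\Gamma'$ is a series class of $G-D$, and all even sets of $G-D$ are in $\mathcal Z$. Lemma 1 gives $a(\Gamma')=0$.

Next let $f\in D$ meet $B_i$ with $0<i<r$, and let $G_f=G-(D\setminus\{t,f\})$. All even sets of $G_f$ are in $\mathcal Z$. The edges $g_1,\dots,g_i$ are in series in $G_f$, and any edge in series with them belongs to $\Gamma'$. By a), some cycle of $G_f$ passes through $t,g_1,\dots,g_i,f$ and avoids $g_{i+1},\dots,g_r$. Hence $\{g_1,\dots,g_i\}$ is a series class of $G_f$, and its $a$-sum is zero.

Split the sequence $g_1,\dots,g_r$ into runs at the components $B_i$ that meet $D$. By subtraction, each run has $a$-sum zero. The edges of a run are in series in $G$, so an even set of $G$ contains all of them or none. Thus $\Gamma'$ contributes nothing to $a(Z)$, for any even set $Z$. The same holds for the series classes of the other shore.

*Step 2 (Pairs of cut edges).* For any two distinct edges $e,f\in D$, some $Z\in\mathcal Z$ has $Z\cap D=\{e,f\}$. If $t\in\{e,f\}$, this follows from a).

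Otherwise contract $E_t$, which is disjoint from $D$. The contracted shore $G(S)$ has two edge-disjoint paths from $u$ to the ends of $e$ and $f$. If not, Menger's theorem and a) give a single edge separating both ends from $u$. That edge is a bridge of $G(S)$ which follows $t$, contrary to b). The other shore has two similar paths from $v$. The four paths, with $e$ and $f$, form a closed trail through $u$ and $v$. Parity correction gives $Z$.

*Step 3 (Remaining edges).* These are the edges of $D$ and the bridges of the shores. To each such edge $h$ assign a set $A_h\subseteq D\setminus\{t\}$:

- $A_t=D\setminus\{t\}$;
- $A_h=\{h\}$ for $h\in D\setminus\{t\}$;
- for a bridge $h$ of a shore, $A_h$ consists of the edges of $D$ meeting the part that $h$ separates from the end of $t$.

An even set $Z$ contains $h$ exactly when $|Z\cap A_h|$ is odd. For nonempty $A$, let $\alpha(A)$ be the sum of the $a_h$ with $A_h=A$. By Step 1, every even set satisfies
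$$a(Z)=\sum_{A:\ |Z\cap A|\text{ odd}}\alpha(A).$$
It therefore suffices to prove $\alpha=0$.

Step 2 for the pair $\{t,f\}$ gives $\sum_{A\ni f}\alpha(A)=0$. For a pair $\{e,f\}$ not containing $t$, it gives
$$\sum_{A\ni e}\alpha(A)+\sum_{A\ni f}\alpha(A)-2\sum_{A\supseteq\{e,f\}}\alpha(A)=0 .$$
Consequently,
$$\sum_{A\supseteq\{e,f\}}\alpha(A)=0\qquad\text{for all }e,f\in D\setminus\{t\},\text{ equal or not.}\tag{7}$$

Suppose $\alpha\neq0$, and let $A^*$ be an inclusion-maximal set in its support. If $A^*=\{f\}$, then (7) with $e=f$ gives $\alpha(A^*)=0$, a contradiction. So $|A^*|\ge2$.

The sets $A_h$ form two laminar families, one for each shore; the singletons and $D\setminus\{t\}$ fit in either. No other set of the support contains $A^*$. In each family, the maximal traces of these other sets on $A^*$, completed by singletons, thus partition $A^*$ into at least two blocks. Some pair $e,f\in A^*$ is separated by both partitions, since a complete graph is not the union of two disconnected spanning subgraphs. For this pair, (7) gives $\alpha(A^*)=0$, again a contradiction. □

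The last step is a special case of the linear independence of weakly compatible splits (Bandelt and Dress, 1992).

For 3-edge-connected $G$, Barahona and Grötschel (1986) determined the facets of $P$. The bounds on $y_e$ define facets exactly when $e$ lies in no cut with three edges. Inequality (2) does so exactly when both shores are 2-edge-connected, a single vertex counting as such. Our results then take a simple form.

**Corollary.** *Let $G$ be 3-edge-connected. Every facet-defining inequality of $P$ defines a facet of $Q$. Inequality (5) defines a facet if and only if both shores are 2-edge-connected after the edges preceding $t$ are contracted.*

For general $G$, the conditions of Propositions 5 and 6 require only minimum cut and bridge computations. The condition of Proposition 4 is also testable in polynomial time, because optimization over $P$, and hence computing the affine hull of a face, is polynomial (Grötschel, Lovász and Schrijver, 1988).

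**Proposition 7.** *If every minimal component cut has at most three edges, then $L=Q$.*

*Proof.* For $t\in M$, choose $D_t\in\mathcal D(t)$ with the fewest edges. It is a minimal cut. We claim that a join $Y$ spans $t$ whenever it meets $D_t$.

Suppose not. Then $t\notin Y$, so $D_t=\{t,e,f\}$ with $e,f\in Y$. By (1) and the choice of $D_t$, some minimal cut $\{t,e',f'\}$ is disjoint from $Y$. The component cut $\{e,f,e',f'\}$ is not minimal and contains no bridge, so it splits into two cuts with two edges each. As $\{e,f\}$ is not a cut, $Y$ meets each of them exactly once. This is impossible.

Hence $1-y(D_t)/2$ is the indicator of $t\in M(Y)$ at every join $Y$. Let $(y,z)\in L$ and write $y=\sum\mu_Y\chi^Y$ as a convex combination of joins. Then $\sum\mu_Y\chi^{M(Y)}\le z\le1$. So $(y,z)$ is a convex combination of points $(\chi^Y,z^Y)$ with $\chi^{M(Y)}\le z^Y\le1$, and these lie in $Q$. □

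The next result shows that a test like Proposition 6 cannot be expected for the earlier polytope. The link with spanning Eulerian subgraphs is suggested by the note of Reinelt and Theis (2006). We include the result for comparison and claim no priority for it.

**Proposition 8.** *It is NP-hard to decide whether a constraint $x(D)\ge2$ defines a facet of the Ghiani–Laporte polytope.*

*Proof.* Hamiltonicity is NP-complete for 3-connected cubic graphs (Garey, Johnson and Tarjan, 1976). Form a graph $H$ by gluing three copies of such a graph at one vertex, and give its edges cost 3. Join a new vertex $s$ to each vertex of $H$ at cost 2. At every vertex, attach a private $K_5$ of required edges of cost 1. Then $M$ is the star at $s$; let $D$ be this star.

The polytope is a product in which each $K_5$ contributes a separate factor, so we may ignore the required edges. A tight solution has two edges at $s$. It therefore induces a connected spanning subgraph of $H$ with at most two odd vertices. In one of the three copies this subgraph is even, and so is a Hamiltonian cycle. If the cubic graph has no such cycle, the face is empty.

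Otherwise let $Z$ be the union of three Hamiltonian cycles, one in each copy. The following solutions are tight:

- $Z$ with both copies of $sw$, for any vertex $w$ of $H$;
- $Z\triangle\{ww'\}$ with either copy of $sw$ and either copy of $sw'$, for any edge $ww'$ of $H$.

Consider an equation satisfied by all of them. The second kind shows that the two copies of each $sw$ have equal coefficients. The first kind shows that these coefficients do not depend on $w$. Comparing the two kinds gives zero coefficients on $H$. The equation is thus a multiple of $x(D)=2$. The solution consisting of all copies of the star edges is not tight, so the face is a facet. □

## 5. Separation and branching

The formulation can be used in a branch-and-cut algorithm as follows.

**Connectivity inequalities (5).** The cuts of $\mathcal D(t)$ are exactly the cuts of $G/E_t$ that separate the ends of $t$. Hence $p-1$ maximum flow computations, with capacities $y$, solve the separation problem exactly.

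**Cocircuit inequalities (2).** These can be separated in polynomial time (Letchford, Reinelt and Theis, 2008). It follows that $\ell$ can be computed in polynomial time.

**Branching.** It suffices to branch on the variables $y_e$ of edges outside $M$ that join different components. Suppose these are integral at $(y,z)\in L$, and decompose $y$ into joins. All these joins agree on such edges. By parity on the fundamental cuts of $M$, they also agree on $M$. They therefore share the same set $M(Y)$, and (5) forces $z=1$ on it. The cheapest of them gives a solution of cost at most (3).

## 6. Comparison of the lower bounds

The two relaxations are compared on the same graph and with the same tree $M$. We extend $z$ by zero outside $M$.

**Proposition 9.** *Every instance satisfies $\ell_{GL}\le\ell\le(2-2/p)\,\ell_{GL}$.*

*Proof.* For $y\in P$, let
$$\lambda_t=\min_{D\in\mathcal D(t)}y(D),\qquad z'_t=\max\{0,\,1-\lambda_t/2\}.$$
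Then $z'$ is the least vector with $(y,z')\in L$. Since $\lambda_t\ge2y_t$, we have $z'_t\le1-y_t$. As (5) implies (4), the point $(y,z')$ is feasible for the earlier relaxation. This proves the first inequality.

For the second, let $(y,z)$ attain $\ell_{GL}$, and put $x=y+2z$ and $x'=y+2z'$. Consider a partition of $V$ into $m\ge2$ unions of components. Summing (4) over its parts shows that
$$\text{the edges between different parts have total }x\text{-value at least }m.\tag{8}$$

Fix $\theta\ge0$ and let $E^\theta=\{e:c_e>\theta\}$. We claim that
$$x'(E^\theta)\le(2-2/p)\,x(E^\theta).\tag{9}$$
Let $k$ be the number of components of $(V,R\cup(E\setminus E^\theta))$, and let $\Delta\subseteq E^\theta$ be the set of edges between them. Exactly $k-1$ edges of $M$ lie in $E^\theta$, and for each such edge $t$ all cuts of $\mathcal D(t)$ are contained in $\Delta$. If $k=1$, then $x'(E^\theta)=y(E^\theta)$ and (9) holds. Assume $k\ge2$.

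Let $I=\{t\in M\cap E^\theta:\lambda_t<2\}$, and suppose first that $I\ne\emptyset$. For each $t\in I$ choose a cut of $\mathcal D(t)$ attaining $\lambda_t$, and let $U\subseteq\Delta$ be the union of these cuts. They have distinct first edges, so they are linearly independent over $GF(2)$. They are also cuts of the graph obtained by contracting the components of $G-U$. That graph therefore has at least $|I|+1$ vertices, and (8) gives $x(U)\ge|I|+1$. Hence
$$\sum_{t\in I}\lambda_t\ge y(U)\ge|I|+1-2z(\Delta),$$
and
$$2z'(E^\theta)=2|I|-\sum_{t\in I}\lambda_t\le|I|-1+2z(\Delta)\le k-2+2z(\Delta).$$
The resulting bound on $2z'(E^\theta)$ also holds if $I=\emptyset$.

By (8), $x(\Delta)\ge k$, so $k-2\le(1-2/p)\,x(\Delta)$. Adding $y(E^\theta)$ proves (9). Integrating (9) over $\theta$ gives $\ell\le cx'\le(2-2/p)\,cx$. □

We also consider two families that strengthen the earlier relaxation. Let $S_0,\dots,S_k$ be a partition of $V$ into unions of components, and let $\Delta$ be the set of edges between different parts. In our variables, the *partition inequality* (Carr and Simonetti, 2020) and the *$p$-connectivity inequality* (Corberán *et al.*, 2013, 2024) read
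$$(y+z)(\Delta)\ge k,\qquad (y+2z)(\delta(S_0))+2(y+z)(\Delta\setminus\delta(S_0))\ge2k.\tag{10}$$

For $p=2$, Proposition 9 gives $\ell=\ell_{GL}$. The next result covers all larger values of $p$.

**Proposition 10.** *For every $p\ge3$ and every small $\varepsilon>0$, there is an instance on which $\ell$ equals the optimal value $2(p-1)+2\varepsilon$, while $\ell_{GL}\le p+O(p\varepsilon)$. On this instance, the earlier relaxation with all inequalities (10) added has value at most $p+1+O(p\varepsilon)$. The claims about $\ell$ and $\ell_{GL}$ also hold for an instance satisfying the hypothesis of Proposition 7.*

*Proof.* Component $i$ is a required triangle $a_ib_id_i$. Its edges cost $\varepsilon$, except that $a_pd_p$ and $b_pd_p$ cost $p-2$. The components are joined in a ring by $p$ *links*:

- link $i$, for $i\le p-2$, consists of $a_ia_{i+1}$ and $b_ib_{i+1}$, each of cost 1;
- link $p-1$ is the single edge $h=a_{p-1}d_p$, of cost $1+\varepsilon$;
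- link $p$ consists of $a_pa_1$ and $b_pb_1$, each of cost $1+2\varepsilon$.

Each edge is the unique shortest path between its ends, so the transformation of Christofides *et al.* leaves the graph unchanged. The joins are the even sets. The tree $M$ consists of $h$ and the first edge $t_i$ of each link $i\le p-2$.

*The new bound.* Let $(y,z)\in L$ and $\eta=y_h$. We bound three disjoint parts of the cost.

- Inequality (2) at $d_p$, with $F=\{h\}$, shows that $a_pd_p$ and $b_pd_p$ contribute at least $(p-2)\eta$.
- For $i\le p-2$, link $i$ and $h$ form a cut of $\mathcal D(t_i)$. By (5), link $i$ contributes at least $2-\eta$.
- Link $p$ and $h$ form a cut of $\mathcal D(h)$. Together they contribute at least $2(1+\varepsilon)$.

The sum is $2(p-1)+2\varepsilon$. This is the cost of the feasible solution $2\chi^M$.

*The earlier bound.* Each link with two edges lies on a cycle of length four whose other edges cost $\varepsilon$. Let $y$ be the average of the symmetric differences of all subfamilies of these cycles. Then $y\in P$, and $y=1/2$ on each edge of these links. Also $y=0$ on the three edges at $d_p$.

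Put $z_h=1/2$ and $z=0$ elsewhere. Every link has $(y+2z)$-value 1, and every component cut contains two links. So (4) holds, at cost $p+O(p\varepsilon)$.

Now raise $z_h$ to 1, which adds $1+\varepsilon$ to the cost. Every link then has $(y+z)$-value 1. At least two links leave each part of a partition, so at least $k+1$ links lie in $\Delta$. This gives the first inequality of (10). The left side of the second is at least the sum, over $i=1,\dots,k$, of the number of links leaving $S_i$, which is at least $2k$.

*The last claim.* Delete the edges $b_ib_{i+1}$ for $i\le p-2$. Each minimal component cut now has at most three edges, and the computation of $\ell$ is unchanged. For the earlier relaxation, take $y=1/2$ on the cycle of length four through link $p$, $y=0$ elsewhere, and $z=1/2$ on $M$. Every link again has $(y+2z)$-value 1. □

## 7. Conclusions

Some optimal RPP solution doubles the cheapest edge of every component cut that it does not cross with single deadheadings. Writing this into the connectivity constraints requires no additional variables and keeps separation polynomial. It improves the bound of Ghiani and Laporte on the deadheading cost by a factor of up to $2-2/p$, and it gives a polytope whose facet-defining constraints are known for every instance.

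The comparison is made instance by instance, and no smaller worst-case integrality gap is claimed. We have not compared $\ell$ with the bound of Fernández *et al.* (2003), or with relaxations containing K-C, path-bridge or honeycomb inequalities, although Proposition 2 allows those inequalities to be added in strengthened form. The formulation has not been tested computationally.
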